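\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathbb{P}_{G_\sigma}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\bO}{\bar{\Omega}}
\newcommand{\bS}{\bar{\Sigma}}

\begin{document}

\title{\bf Non-iterative graphical model estimation and the minimax rate for the Cholesky factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constrained Cholesky approach (CCA) of Khare, Rahman, Rajaratnam and Zhou estimates a precision matrix with a known graph, together with its Cholesky factor, in a fixed number of operations. Its operator norm rate is $\sqrt{s_{CCA}\log p/n}$, where $s_{CCA}$ can be exponential in the dimension $p$. We show that CCA can indeed require exponentially many observations, and we construct an estimator that avoids this. First, under the same eigenvalue and sub-Gaussian assumptions, its precision matrix error is $O(\sqrt{d\log p/n}+d\log^4p/n)$ on every graph with degrees less than $d$, and is never of larger order than the CCA bound. Second, for Gaussian data and under a mild growth condition, we determine the local minimax rate for the Cholesky factor, for every ordered graph and every well-conditioned parameter. The estimator attains this rate. Third, the worst case over ordered graphs is $\sqrt{d/n}\,\log(ep/d)$ whenever $d$ exceeds a fixed positive power of $\log p$. The Cholesky factor can be strictly harder to estimate than the precision matrix, even when the degree is bounded.
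\end{abstract}

\section{Introduction}

An undirected graphical model prescribes zeros in the inverse covariance matrix. Let ${\bf Y}_1,\dots,{\bf Y}_n$ be i.i.d. centered vectors in $\mathbb{R}^p$ whose precision matrix $\Omega$ is supported on a known graph. We seek a positive definite estimate of $\Omega$ with the prescribed zeros, and an estimate of the Cholesky factor $L$ in $\Omega=LL^T$. The factor is what one uses to whiten or simulate data. Because of fill-in, it can be dense even when $\Omega$ is very sparse.

Khare, Rahman, Rajaratnam and Zhou \cite{KRRZ} introduced CCA for this problem. It computes the closed form estimator on a decomposable cover of the graph, and then recomputes the fill-in entries of the factor one at a time. Their Theorem 1 assumes bounded eigenvalues and sub-Gaussian linear forms, and bounds the operator norm errors for $L$ and $\Omega$ by a multiple of $\sqrt{s_{CCA}\log p/n}$. The quantity $s_{CCA}$ tracks the propagation of errors through the fill-in entries. It is of order $p^2$ in their dense examples and exponential in $p$ for a cycle.

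Other work addresses related problems. For unknown graphs, the standard operator norm rates for $\Omega$ are of order $d\sqrt{\log p/n}$ \cite{RWRY,CLZ}. For known graphs, local inversion estimators appear in \cite{WH,LZ}. Minimax rates for $\Omega$ are available under banded structure \cite{HN,LR}, and factors that are themselves sparse are treated in \cite{LLL,DMRGA}. The closest result on the factor, apart from \cite{KRRZ}, is due to Chen and Sanz-Alonso \cite{CS}, for Gaussian processes in a maximin ordering. Their bound for the factor exceeds their bound for $\Omega$ by a logarithm, which comes from deterministic perturbation theory \cite{DOV,EM}. That theory does not tell us whether such a loss is statistically necessary.

In this paper we improve both conclusions of \cite[Theorem 1(b)]{KRRZ}. Under its distributional assumptions, which allow arbitrary non-Gaussian dependence among the coordinates, we obtain bounds that require a sample size nearly linear in the degree of the original graph (Theorem \ref{thm:upper}). For Gaussian data we find the exact rate for $L$ on every ordered graph (Theorems \ref{thm:upper} and \ref{thm:lower}). We then show that a logarithmic loss is unavoidable on some graphs, and absent whenever there is no fill-in (Theorem \ref{thm:chi}). These results concern a new estimator. Proposition \ref{prop:cca} shows that they are false for CCA itself.

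Section \ref{sec:prelim} introduces notation. Section \ref{sec:method} defines the estimator. Section \ref{sec:rates} states the results and compares them with those for CCA. The proofs follow in Supplemental Sections A--D.

\section{Preliminaries}\label{sec:prelim}

Throughout, $p\ge3$ and $\ell=\log p$. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm, $\norm{\cdot}_F$ the Frobenius norm, and $[x_j]$ the matrix with columns $x_1,\dots,x_p$. For a random scalar, vector or matrix, $\norm{X}_{L_q}=(\E\norm{X}^q)^{1/q}$.

\subsection{Ordered graphs and matrix spaces}

Let $G_\sigma$ be a graph with edge set $E_\sigma$, whose vertices are labelled $1,\dots,p$ by an arbitrary ordering $\sigma$. Let $N_j$ consist of $j$ and its neighbors, and put $d_j=|N_j|$ and $d=\max_jd_j$. The coordinate projections $P_j$ onto $N_j$ satisfy $\sum_jP_j\preceq dI$.

Let $\mathbb{U}$ be the space of matrices whose $j$th column is supported on $N_j$ for every $j$. Let $\mathbb{V}$ be its symmetric subspace, and $\PG$ the set of positive definite elements of $\mathbb{V}$. For $\Delta\in\mathbb{U}$, let $\Delta^o$ be the upper triangular part of $\Delta$ with the diagonal halved, and set $\sym(\Delta)=\Delta^o+(\Delta^o)^T\in\mathbb{V}$. If each $x_j$ is supported on a set $M_j$, the Cauchy--Schwarz inequality gives
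\begin{equation}\label{eq:col}
\norm{[x_j]}^2\le\max_i\sum_{j:\,i\in M_j}\norm{x_j}^2 .
\end{equation}

\subsection{Fill-in entries and the elimination forest}

The filled graph $G^D_\sigma$, with edge set $E^D_\sigma$, is obtained by turning the later neighbors of $j$ into a clique, successively for $j=1,\dots,p$. It supports the lower triangular Cholesky factor $L(\Omega)$ of every $\Omega\in\PG$. The parent of $j$ is its smallest later neighbor in $G^D_\sigma$. This defines the elimination forest \cite{Liu}. Write $i\succeq j$ if $i=j$ or $i$ is an ancestor of $j$. If $i>j$ are adjacent in $G^D_\sigma$, then $i$ is the parent of $j$ or is adjacent to that parent. By induction, $i\succeq j$, and $i$ is adjacent to all other vertices on the path from $j$ to $i$.

\begin{definition} (Span)
The level $t(j)$ is minus the distance from $j$ to its root. The span $h$ is the least positive integer such that $|t(i)-t(j)|\le h$ for all $(i,j)\in E^D_\sigma$. We put $\Lambda=\log(eh)$.
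\end{definition}

Thus $h$ is at most the largest number of structurally non-zero entries in a row of the factor. In particular $h\le p$, and $h\le d$ when there is no fill-in. Call a matrix $M$ {\it ancestral} if $M_{ij}=0$ unless $i\succeq j$. Ancestral matrices form an algebra, which contains $L(\Omega)$ and its inverse.

\subsection{The derivative of the Cholesky factor}

Let $L=L(\Omega)$ and $A=L^{-1}$. Let $\Phi$ take the lower triangular part of a matrix and halve the diagonal. The derivative $\dot L$ of the factor in a direction $\Delta\in\mathbb{V}$ solves $\dot LL^T+L\dot L^T=\Delta$, so
\begin{equation}\label{eq:der}
\dot L_\Omega(\Delta)=L\,\Phi(A\Delta A^T).
\end{equation}
Let $Z$ be a standard Gaussian element of $\mathbb{V}$ for the Frobenius inner product. Its entries have variance $1$ on the diagonal and $1/2$ on the edges.

\begin{definition} (Sensitivity index)
For $\Omega\in\PG$, let
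$$\chi(\Omega)=\left\lVert\E\left\{\dot L_\Omega(Z)^T\dot L_\Omega(Z)+\dot L_\Omega(Z)\dot L_\Omega(Z)^T\right\}\right\rVert .$$
\end{definition}

The expectation is an explicit sum, with one term of the form given by (\ref{eq:der}) for each vertex and each edge of $G_\sigma$.

\section{A non-iterative estimator on the original graph}\label{sec:method}

\subsection{Methodology: Corrected local inversion}

The $j$th column of $\Omega$ is a column of the inverse of the covariance matrix on $N_j$, which suggests inverting local sample covariance matrices \cite{WH,LZ}. The resulting second order errors are small in each column, but may accumulate in operator norm. We remove them using fresh batches of data, as in the golfing scheme of \cite{Gross}. Put
$$\epsilon=\sqrt{(d+\ell)/n},\qquad K^*=\lceil\log_2(2d)\rceil,\qquad K=\min(K^*,\lceil1/\epsilon\rceil),$$
and take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$.

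\medskip\noindent
\underline{\bf Step I:} Within the first part, take disjoint batches $0,\dots,K$. Batches $0$ and $K$ have size $\lfloor n/9\rfloor$, and the others have size $\lfloor n/(9K)\rfloor$. Let $S^{(k)}$ be the average of ${\bf Y}_i{\bf Y}_i^T$ over batch $k$, and let $H_j$ be the Moore--Penrose inverse of $P_jS^{(0)}P_j$. Set
\begin{equation}\label{eq:step1}
\theta_j^{(0)}=H_je_j,\qquad
\theta_j^{(k)}=\theta_j^{(k-1)}+H_j\big(e_j-S^{(k)}\theta_j^{(k-1)}\big),\quad1\le k\le K,
\end{equation}
and $\Theta'=\sym([\theta_j^{(K)}])$. Apply (\ref{eq:step1}) to the second part in the same way, and call its unsymmetrized output $\Theta=[\theta_j]$.

\medskip\noindent
\underline{\bf Step II:} With $S$ computed from the third part, set
\begin{equation}\label{eq:step2}
\widetilde\Omega=\big[\theta_j+P_j\Theta'(e_j-S\theta_j)\big].
\end{equation}
Return $\widehat\Omega=\sym(\widetilde\Omega)$ if this matrix is positive definite, and $\widehat\Omega=I$ otherwise. Finally, let $\widehat L=L(\widehat\Omega)$.

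\medskip
By construction $\widehat\Omega=\widehat L\widehat L^T\in\PG$. Step II is a masked, split-sample version of the de-biasing step in \cite{JvdG}. Its leading error is a masked sample covariance, of the kind studied in \cite{LV,CGT}.

\subsection{Computational aspects}

The procedure has no tuning parameter or stopping rule. The number of corrections is fixed in advance and is at most $\lceil\log_2(2d)\rceil$ per part, so the method is non-iterative in the sense of \cite{KRRZ}. For $n\ge d$, Step I costs $O(n\sum_jd_j^2)$ operations, starting from the raw data. Step II needs only the vectors $\Theta'{\bf Y}_i$ and $\Theta^T{\bf Y}_i$ and their products along the edges and the diagonal, which cost $O(n\sum_jd_j)$. One sparse Cholesky factorization then tests positive definiteness and produces $\widehat L$. The filled graph plays no other role.

\section{High-dimensional properties}\label{sec:rates}

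Let the observations have mean zero, covariance $\bS$ and precision matrix $\bO\in\PG$, and put $\bar L=L(\bO)$. We use the first two assumptions of \cite{KRRZ}.
\begin{itemize}
\item (A1 - Bounded eigenvalues) The spectrum of $\bO$ lies in $[\delta,\delta^{-1}]$, where $0<\delta<1$.
\item (A2 - Sub-Gaussianity) $\E\exp(x^T{\bf Y}_1)\le\exp(\kappa\norm{x}^2)$ for every $x\in\mathbb{R}^p$.
\end{itemize}
The positive constants $c,C$ depend only on $\delta$ and $\kappa$, and may change between occurrences. For Gaussian data they depend only on $\delta$. The exact Gaussian rates use the following growth condition, with $c$ sufficiently small.
\begin{itemize}
\item (A3$^*$ - Growth rate) $(d+\log p)\log^2(e\max(d,h))\le cn$.
\end{itemize}
Define $\tau=\max_i\sum_{j\in N_i,\,j\ge i}(d_j+\log p)$, and
$$r_n=\min\left\{\sqrt{\frac{\tau}{n}},\ \sqrt{\frac{d\log p}{n}}+\frac{d\log^4p}{n}\right\},\qquad
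\rho_n=\sqrt{\frac{\chi(\bO)+\log p}{n}} .$$

\begin{thm}(Convergence rates)\label{thm:upper}
For every ordered graph, each of the following holds with probability at least $1-1/p$.
\begin{enumerate}[(a)]
\item Under A1 and A2, if $r_n\le c$, then
$$\norm{\widehat\Omega-\bO}\le Cr_n\qquad\mbox{and}\qquad\norm{\widehat L-\bar L}\le C\log(eh)\,r_n .$$
\item For Gaussian data, under A1 and A3$^*$, $\ \norm{\widehat L-\bar L}\le C\rho_n$.
\end{enumerate}
\end{thm}

The rate in part (b) cannot be improved for any ordered graph or near any parameter. Let $P_\Omega$ denote the law of $n$ centered Gaussian observations with precision matrix $\Omega$.

\begin{thm}(Local minimax rate)\label{thm:lower}
Assume A1 and A3$^*$. For a suitable constant $C_0$, let $\mathcal{B}=\{\Omega\in\PG:\norm{\Omega-\bO}\le C_0\epsilon\}$. Then
$$\inf_{\widetilde L}\sup_{\Omega\in\mathcal{B}}P_\Omega\big(\norm{\widetilde L-L(\Omega)}\ge c\rho_n\big)\ge c,\qquad
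\sup_{\Omega\in\mathcal{B}}P_\Omega\big(\norm{\widehat L-L(\Omega)}>C\rho_n\big)\le\frac1p,$$
where the infimum is over all estimators.
\end{thm}

It remains to express $\chi$ in terms of the graph. Let $\mathcal{G}(p,d,h)$ be the class of ordered graphs on $p$ vertices with $\max_j|N_j|\le d$ and span at most $h$.

\begin{thm}(Order of the sensitivity index)\label{thm:chi}
\begin{enumerate}[(a)]
\item For every ordered graph and every $\bO$ satisfying A1,
$$cd\le\chi(\bO)\le Cd\log^2(e+h/d).$$
\item For all $2\le d\le p$ and $1\le h\le p$, there are a graph in $\mathcal{G}(p,d,h)$ and a matrix $\bO\in\PG$ satisfying A1 such that
$$\chi(\bO)\ge cd\,\{\log(e+h/d)\}^{2-C/\log d}.$$
\end{enumerate}
\end{thm}

\begin{cor}(Worst-case minimax rate)\label{cor}
Fix $\alpha>0$, let $d,h$ be as in Theorem \ref{thm:chi}(b), and assume A3$^*$ and $d\ge\log^\alpha(e+h/d)$. The Gaussian minimax rate for $\bar L$ under A1, maximized over $\mathcal{G}(p,d,h)$, is
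$$\sqrt{\frac{d\log^2(e+h/d)+\log p}{n}},$$
in the sense of the two inequalities of Theorem \ref{thm:lower}, with constants that also depend on $\alpha$. With no restriction on the span ($h=p$), the rate is $\sqrt{d/n}\,\log(ep/d)$.
\end{cor}

\begin{remark}
For a large fixed $d$, Theorem \ref{thm:upper}(a) estimates $\bO$ at rate $\sqrt{\log p/n}$. By Theorems \ref{thm:lower} and \ref{thm:chi}(b), on some such graphs no method estimates $\bar L$ faster than $(\log p)^{1-C/\log d}/\sqrt n$. Without fill-in we have $h\le d$, and the Gaussian rate for $\bar L$ is $\sqrt{(d+\log p)/n}$.
\end{remark}

\begin{remark}
Gaussian laws satisfy A2 and $\rho_n\ge c\epsilon$. Hence, under A3$^*$, Theorem \ref{thm:upper}(a) is optimal up to powers of $\log p$ on every graph. We do not determine the exact powers under A2 alone. Nor do we determine the exact worst-case order of $\chi$ when $d$ is smaller than every power of $\log(e+h/d)$.
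\end{remark}

\subsection{Comparison with the convergence rate for CCA}

Let $m_c$ and $m_r$ be the largest numbers of structurally non-zero entries in a column and in a row of the factor, and put $s^D=\min(m_cm_r,|E^D_\sigma|+1)$. The intermediate estimator of \cite{KRRZ}, which need not have the prescribed zeros, has rate $\sqrt{s^D\ell/n}$. When there is fill-in, $s_{CCA}$ is $s^D$ times a factor that is at least one.

The support of a column is a clique of $G^D_\sigma$, so $m_c\le m_r$ and $d\le2m_r$. The sum defining $\tau$ has at most $m_c$ terms. Therefore
$$\tau\le\min(2m_cm_r,\ 3|E_\sigma|+1)+m_c\ell\le Cs^D\ell .$$
Thus the growth condition of \cite{KRRZ} implies $r_n\to0$, and our bound for $\bO$ is never of larger order than theirs.

For the factor, $h\le m_r$ and $m_c\Lambda^2\le m_c^2+\Lambda^4$ give $m_c\Lambda^2\le Cs^D$. Hence $\Lambda^2\tau\le Cs^D(\ell+\Lambda^2)$. So our sub-Gaussian bound for $\bar L$ is also never of larger order when $\Lambda^2\le\ell$. Otherwise it may lose a factor of at most $C\sqrt\Lambda$ against $\sqrt{s^D\ell/n}$.

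The exponential behavior of CCA cannot be removed by a better analysis.

\begin{prop}(Instability of CCA)\label{prop:cca}
For $p=3T$, $T\ge2$, there are ordered graphs with degrees at most $4$ and $h=3$, and matrices $\bO$ satisfying A1 with a universal $\delta$, with the following property. For Gaussian data and $n\ge C\log p$, the CCA factor satisfies
$$\norm{\widehat L^{CCA}-\bar L}\ge(1.1)^p/\sqrt n$$
with probability tending to one as $p\to\infty$.
\end{prop}

On these graphs Theorem \ref{thm:upper}(a) gives $\sqrt{\log p/n}$ for both matrices. We next revisit the examples of \cite{KRRZ}, assuming only A1 and A2 unless stated otherwise.

\medskip\noindent
{\it Example 1 (cycle).} In the ordering of \cite{KRRZ}, $d=3$ and $h=2$. Both errors are $O(\sqrt{\log p/n})$. Here $s_{CCA}$ is exponential in $p$, and the separate result for cycles in \cite{KRRZ} assumes $p\log p/n\to0$ and a further condition on $\bar L$.

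\medskip\noindent
{\it Example 2 (grid).} Both errors are $O(\sqrt{\log p/n})$ for every ordering. Indeed $\tau\le C\ell$, and the factor $\Lambda$ can be dropped as follows. Row $j$ of $A$ is $L_{jj}$ times the last row of the inverse of the leading $j\times j$ block of $\Omega$. As in \cite{DMS}, the Neumann series shows that $|A_{ji}|$ decays exponentially in the grid distance from $i$ to $j$. So $A$ has bounded absolute row and column sums, and (\ref{eq:der}) gives $\norm{\dot L_\Omega(\Delta)}\le C\norm{\Delta}$ along the segment from $\bO$ to $\widehat\Omega$. The value $s_{CCA}=O(1)$ reported for grids in \cite{KRRZ} presumes a filled graph with bounded cliques. Growing square grids have no such cover, since their treewidth is unbounded.

\medskip\noindent
{\it Example 3 (complete bipartite graph).} If one side has bounded size and is ordered last, then $\tau=O(p)$ and $h=O(1)$. Both errors are $O(\sqrt{p/n})$, in place of $O(\sqrt{p\log p/n})$.

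\medskip\noindent
{\it Example 4 (almost complete and multipartite graphs).} Here $s_{CCA}$ is of order $p^2$. Both of our estimators are consistent once $n\gg p\log^5p$, in place of $n\gg p^2\log p$. For Gaussian data under A3$^*$, the minimax rate for $\bar L$ is $\sqrt{p/n}$.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelem}{S.\arabic{lem}}
\setcounter{equation}{0}
\begin{center}{\large\bf SUPPLEMENTAL MATERIALS}\end{center}

\section*{Section A: Proof of Theorem \ref{thm:upper}}

We use four lemmas. Put $q=2\lceil5\ell\rceil$. We also use $\epsilon\le C\rho_n$, which follows from the first paragraph of Section C.

\begin{lem}\label{lem:pert}
Let $\Omega,\Omega'\in\PG$ have spectra in $[\delta/2,2/\delta]$ and factors $L,L'$. Then, for $\Delta\in\mathbb{V}$,
\begin{gather}
\norm{\dot L_\Omega(\Delta)}\le C\Lambda\norm{\Delta},\qquad\norm{L'-L}\le C\Lambda\norm{\Omega'-\Omega},\label{eq:lip}\\
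\norm{\dot L_{\Omega'}(\Delta)-\dot L_\Omega(\Delta)}\le C\Lambda\norm{\Omega'-\Omega}\,\norm{\dot L_\Omega(\Delta)},\label{eq:stable}\\
\norm{L'-L-\dot L_\Omega(\Omega'-\Omega)}\le C\Lambda\norm{\Omega'-\Omega}\,\norm{\dot L_\Omega(\Omega'-\Omega)}.\label{eq:lin}
\end{gather}
\end{lem}

\noindent{\it Proof:} We adapt the classical conjugate function bound for triangular truncation. Let $\Gamma$ be the diagonal matrix of levels, and put $\norm{M}_h=\norm{M}+h^{-1}\norm{\Gamma M-M\Gamma}$. This norm is submultiplicative and invariant under transposition. Let $f(x)=e^{ix\Gamma}Me^{-ix\Gamma}$. If $M$ is supported on the filled graph and the diagonal, then $f$ is a trigonometric polynomial of degree at most $h$ with constant norm. Bernstein's inequality $\norm{f'(0)}\le h\sup_x\norm{f(x)}$ gives $\norm{M}_h\le2\norm{M}$. Also $\norm{A}_h\le C$, because $\Gamma A-A\Gamma=-A(\Gamma L-L\Gamma)A$.

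Now let $X$ be ancestral and $M=X+X^T$. For integers $k$ we have $\pi^{-1}\int_0^\pi\sin(kx)\cot(x/2)\,dx=\operatorname{sgn}k$. Hence
$$X-X^T=\frac1{2\pi i}\int_0^\pi\{f(x)-f(-x)\}\cot(x/2)\,dx .$$
Since $\norm{f(x)-f(-x)}\le2\min(1,hx)\norm{M}_h$, we obtain
\begin{equation}\label{eq:trunc}
\norm{X}\le C\Lambda\norm{X+X^T}_h .
\end{equation}
Take $X=A\dot L_\Omega(\Delta)$, so that $X+X^T=A\Delta A^T$. This proves the first part of (\ref{eq:lip}). Integration along the segment from $\Omega$ to $\Omega'$ proves the second.

Write $\dot L'=\dot L_{\Omega'}(\Delta)$, and put $X'=A\dot L'(L')^{-1}L$ and $M_0=A(\Omega'-\Omega)A^T$. Conjugating $\Delta=\dot L'L'^T+L'\dot L'^T$ by $A$ gives
$$X+X^T=X'(I+M_0)+(I+M_0)X'^T .$$
The matrix $X-X'$ is ancestral, and $\dot L'$ is supported on the filled graph and the diagonal. So (\ref{eq:trunc}) yields $\norm{X-X'}\le C\Lambda\norm{\dot L'}\norm{\Omega'-\Omega}$. By (\ref{eq:lip}), the matrix $\dot L'-LX'=LX'A(L'-L)$ obeys the same bound. Hence so does $\dot L'-LX$. Exchanging $\Omega$ and $\Omega'$ gives (\ref{eq:stable}), and integrating gives (\ref{eq:lin}). \hfill$\Box$

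\medskip
The next lemma is a form of the strengthened noncommutative Khintchine inequality of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. For completeness we include a proof by creation and annihilation operators.

\begin{lem}\label{lem:gauss}
Let $X=\sum_ag_aM_a$, with independent standard Gaussian $g_a$ and real $p\times p$ matrices $M_a$. Put $\sigma_X^2=\max(\norm{\E X^TX},\norm{\E XX^T})$ and $v_X=\sup_{\norm{x}=1}\norm{\sum_ax_aM_a}_F$. Then $\norm{X}_{L_q}\le C(\sigma_X+v_X\sqrt\ell)$.
\end{lem}

\noindent{\it Proof:} By dilation we may take the $M_a$ symmetric, of size $2p$. Let $\partial_a^*=g_a-\partial_a$ and $\mathcal{W}=\sum_aM_a\partial_a^*$. On vector-valued polynomials $F$ in $g$, multiplication by $X$ equals $\mathcal{W}+\mathcal{W}^*$. The relation $\partial_a\partial_b^*=1_{a=b}+\partial_b^*\partial_a$ gives
$$\E\norm{\mathcal{W}F}^2=\sum_a\E\norm{M_aF}^2+\sum_{a,b}\E\langle M_a\partial_bF,M_b\partial_aF\rangle .$$
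Put $z_{rij}=\sum_a(M_a)_{ri}\,\partial_aF_j$. Before taking expectations, the last sum is
$$\sum_{r,i,j}z_{rij}z_{rji}\le\sum_{r,i,j}z_{rij}^2\le v_X^2\sum_a\norm{\partial_aF}^2 .$$
If $F$ has degree at most $q$, its Hermite expansion gives $\sum_a\E\norm{\partial_aF}^2\le q\,\E\norm{F}^2$. So $\mathcal{W}$ has norm at most $w=(\sigma_X^2+qv_X^2)^{1/2}$ on such polynomials. By duality the same holds for $\mathcal{W}^*$, which lowers the degree. Therefore $\E\norm{X}^q\le\sum_i\E\norm{X^{q/2}e_i}^2\le2p(2w)^q$. \hfill$\Box$

\medskip
Call $T_1,\dots,T_p$ {\it local contractions} if $T_j=P_jT_jP_j$ and $\norm{T_j}\le1$. Define two norms on $\mathbb{U}$ by
$$|\Delta|_1=\norm{\Delta}+\norm{\sym(\Delta)},\qquad
|\Delta|_2=|\Delta|_1+(\epsilon/\rho_n)\norm{\dot L_{\bO}(\sym(\Delta))}.$$

\begin{lem}\label{lem:linear}
Assume A1 and A2, and let $S$ be computed from $m\ge d+\ell$ observations. Fix local contractions $T_j$, a matrix $B$ with $\norm{B}\le1$, and a matrix $\Theta=[\theta_j]$. Put $\Xi=[T_jB(S-\bS)\theta_j]$. Each of the following holds with probability at least $1-p^{-10}$.
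\begin{enumerate}[(i)]
\item For all $j$, $\norm{P_j(S-\bS)P_j}\le C\sqrt{(d_j+\ell)/m}$ and $\norm{\Xi e_j}\le C\norm{\theta_j}\sqrt{(d_j+\ell)/m}$.
\item $|\Xi|_1\le C\norm{\Theta}\big(\sqrt{d\ell^3/m}+d\ell^2/m\big)$. If every $T_j$ is diagonal, $\ell^3$ can be replaced by $\ell$.
\item For Gaussian data, $|\Xi|_2\le C\norm{\Theta}\sqrt{(d+\ell)/m}$.
\end{enumerate}
\end{lem}

\noindent{\it Proof:} (i) Products of linear forms of ${\bf Y}_1$ are sub-exponential. Apply Bernstein's inequality on a $1/4$-net, of size at most $9^{d_j}$, of the unit sphere of $\mathbb{R}^{N_j}$, and take a union bound over the net and over $j$.

\smallskip
(ii) Assume $\norm{\Theta}=1$. The matrix $\Xi^o$ has the same form as $\Xi$, with each $T_j$ multiplied on the left by a diagonal contraction. So it suffices to bound $\norm{\Xi}$. Put $U=B{\bf Y}_1$, $W=\Theta^T{\bf Y}_1$ and $F=[W_jT_jU]$. Both $U$ and $W$ satisfy A2, and $\Xi$ is an average of $m$ independent copies of $F-\E F$. After symmetrization and dilation, the matrix moment inequality \cite[Theorem A.1]{CGT} states that
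\begin{equation}\label{eq:ros}
\norm{\Xi}_{L_q}\le C\sqrt{q/m}\,\max(\norm{\E F^TF},\norm{\E FF^T})^{1/2}+Cq\,m^{1/q-1}\norm{F}_{L_q}.
\end{equation}
By (\ref{eq:col}), $\norm{F}\le d\norm{U}_\infty\norm{W}_\infty$, so $\norm{F}_{L_q}\le Cd\ell$. The last term of (\ref{eq:ros}) is thus at most $Cd\ell^2/m$ if $m\le p^{10}$. Otherwise it is at most $Cp^3m^{-9/10}\le Cm^{-1/2}$.

For a unit vector $u$,
$$\E\norm{F^Tu}^2=\sum_j\E\{W_j^2(u^TT_jU)^2\}\le C\sum_j\norm{P_ju}^2\le Cd .$$
If the $T_j$ are diagonal, then $(Fu)_i=U_i\sum_{j\in N_i}(T_j)_{ii}u_jW_j$, and likewise $\E\norm{Fu}^2\le Cd$. By Markov's inequality, it remains to prove $\E\norm{Fu}^2\le Cd\ell^2$ for general $T_j$.

We have $Fu=\mathcal{T}(W)U$, where $\mathcal{T}(w)=\sum_ju_jw_jT_j$. The dependence between $U$ and $W$ is unrestricted, so we bound $\mathcal{T}(w)U$ uniformly in $w$. Consider first a vector $u$ with at most $s$ non-zero entries, each of modulus at most $a$. The matrices $\mathcal{T}(w)$ form a space of dimension at most $s$. Equip it with the norm $\mathcal{N}(M)=\norm{M}_F+\sqrt s\norm{M}$, and let $\zeta$ be the supremum of $\norm{MU}$ over its unit ball. For fixed $M$, \cite{HKZ} gives
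$$P\{\norm{MU}>C(\norm{M}_F+x\norm{M})\}\le e^{-x^2}\qquad(x>0).$$
A union bound over a $1/2$-net of the unit ball, of size at most $5^s$, shows that $\norm{\zeta}_{L_4}\le C$.

Talagrand's comparison theorem \cite[Section 8.6]{Ver} bounds the $L_4$ norm of any seminorm of $W$ by $C$ times the mean of that seminorm at a standard Gaussian vector $g$. Now $\E\norm{\mathcal{T}(g)}_F\le a\sqrt{sd}$. Both $\sum_ju_j^2T_j^TT_j$ and $\sum_ju_j^2T_jT_j^T$ are at most $a^2dI$, so the Gaussian series inequality \cite{Tropp} gives $\E\norm{\mathcal{T}(g)}\le a\sqrt{2d\log(2p)}$. Hence
$$\norm{Fu}_{L_2}\le\norm{\zeta}_{L_4}\norm{\mathcal{N}(\mathcal{T}(W))}_{L_4}\le Ca\sqrt{sd\ell}.$$
For a general unit vector, sort the entries by decreasing modulus, and split them into blocks of sizes $2^k$, $k=0,1,\dots$. The block maxima $a_k$ satisfy $\sum_k2^ka_k^2\le3$. There are at most $C\ell$ blocks, so $\sum_k2^{k/2}a_k\le C\sqrt\ell$. The triangle inequality gives $\norm{Fu}_{L_2}\le C\ell\sqrt d$.

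\smallskip
(iii) We use Gaussian decoupling by rotation. Let $Y,Y'$ be independent $m\times p$ data matrices. Then $m(S-\bS)$ is the conditional mean of $Y^TY-Y'^TY'$ given $Y$. This difference has the law of $Y^TY'+Y'^TY$. Thus
$$\norm{\,|\Xi|_2\,}_{L_q}\le\frac2m\norm{\,|\Xi'|_2\,}_{L_q},\qquad\Xi'=[T_jBY^TY'\theta_j].$$
Put $\mu=\max_j\norm{YB^TP_j}$. Since $\norm{\Xi'}_F\le\mu\norm{\Theta}\norm{Y'}_F$, conditionally on $Y$ the matrix $\Xi'$ is a centered Gaussian element of $\mathbb{U}$ with covariance at most $C\mu^2\norm{\Theta}^2I$. The standard bound for Gaussian matrices gives $\norm{\mu}_{L_q}\le C(\sqrt m+\sqrt d+\sqrt q)\le C\sqrt m$.

Increasing a Gaussian covariance increases the moments of every norm. So it suffices to show $\norm{\,|Z'|_2\,}_{L_q}\le C\sqrt{d+\ell}$ for a standard Gaussian element $Z'$ of $\mathbb{U}$. The covariance of $\sym(Z')$ is at most twice that of $Z$. Apply Lemma \ref{lem:gauss} to $Z'$, $Z$ and $\dot L_{\bO}(Z)$. In all three cases $v_X\le C$, while $\sigma_X^2$ is at most $d$, $d$ and $\chi(\bO)$ respectively. Since $(\epsilon/\rho_n)\sqrt{\chi(\bO)+\ell}=\sqrt{d+\ell}$, Markov's inequality finishes the proof. \hfill$\Box$

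\medskip
In the rest of this section, Lemma \ref{lem:linear} is always applied conditionally on earlier batches. It is applied at most $20K^2\le20p^2$ times, so the total failure probability is below $1/p$. We work on the intersection of these events. Under either hypothesis of the theorem, $\epsilon$ is small and $K\le2/\epsilon$. Every batch therefore has size at least $n/(18K)\ge d+\ell$. Put $\omega_j=\bO e_j$ and $\epsilon_j=\sqrt{(d_j+\ell)/n}$.

\begin{lem}\label{lem:run}
The output of (\ref{eq:step1}) satisfies $\norm{\theta_j^{(K)}-\omega_j}\le C\epsilon_j$ for all $j$. Moreover, for fixed local contractions $Q_j$,
\begin{equation}\label{eq:run}
\big|[Q_j(\theta_j^{(K)}-\omega_j)]\big|\le C\eta
\end{equation}
in each of the following cases.
\begin{enumerate}[1.]
\item The norm is $|\cdot|_1$, and $\eta=\sqrt{d\ell^4/n}\le c$.
\item The data are Gaussian, A3$^*$ holds, the norm is $|\cdot|_2$, and $\eta=\sqrt K\epsilon$.
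\end{enumerate}
\end{lem}

\noindent{\it Proof:} Put $R_j=P_j-H_j\bS P_j$. Lemma \ref{lem:linear}(i) gives $\norm{H_j}\le C$ and $\norm{R_j}\le C\epsilon_j\le\gamma:=C\epsilon$. Since $\bS\omega_j=e_j$, the errors $x_j^{(k)}=\theta_j^{(k)}-\omega_j$ satisfy
\begin{equation}\label{eq:rec}
x_j^{(0)}=-R_j\omega_j,\qquad x_j^{(k)}=R_jx_j^{(k-1)}-H_j(S^{(k)}-\bS)\theta_j^{(k-1)} .
\end{equation}
By Lemma \ref{lem:linear}(i) again,
$$\norm{x_j^{(k)}}\le\gamma\norm{x_j^{(k-1)}}+C\sqrt K\epsilon_j\big(1+\norm{x_j^{(k-1)}}\big),$$
and the factor $\sqrt K$ can be omitted when $k=K$. As $\sqrt K\epsilon\le\sqrt{2\epsilon}$ is small, induction gives $\norm{x_j^{(k)}}\le C\sqrt K\epsilon_j$. The last step then gives $\norm{x_j^{(K)}}\le C\epsilon_j$.

In both numbered cases $K=K^*\le C\ell$, the quantity $\eta$ is small, and $\epsilon\le C\eta$. By (\ref{eq:col}), together with (\ref{eq:lip}) and A3$^*$ in case 2, we have $|\Delta|\le C\sqrt d\,\epsilon^{-1}\max_j\norm{\Delta e_j}$ on $\mathbb{U}$. Solving (\ref{eq:rec}) gives
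$$[Q_jx_j^{(k)}]=-[Q_jR_j^{k+1}\omega_j]-\sum_{i=1}^k\big[Q_jR_j^{k-i}H_j(S^{(i)}-\bS)\theta_j^{(i-1)}\big].$$
Apply Lemma \ref{lem:linear}(ii) or (iii) to each summand. This yields
$$\big|[Q_jx_j^{(k)}]\big|\le C\sqrt d\,\gamma^k+C\eta\sum_{i=1}^k\gamma^{k-i}\big(1+\big|[x_j^{(i-1)}]\big|\big),$$
and the same inequality with $P_j$ in place of $Q_j$. By induction, both left sides are at most $y_k$, where $y_0=C\sqrt d$ and $y_k=\gamma y_{k-1}+C\eta(1+y_{k-1})$. Finally, $y_K\le(C\eta)^Ky_0+C\eta\le C\eta$, because $\eta$ is small and $2^{K-1}\ge d$. \hfill$\Box$

\medskip\noindent
{\it Proof of the theorem.} From (\ref{eq:step2}) and $\bO\bS=I$,
\begin{equation}\label{eq:final}
\widetilde\Omega-\bO=\big[P_j(\bO-\Theta')\bS P_j(\theta_j-\omega_j)\big]-\big[P_j\Theta'(S-\bS)\theta_j\big].
\end{equation}
The matrices $\Theta'$, $\Theta$ and $S$ are independent.

(a) Suppose $r_n=\sqrt{\tau/n}$, and note that $\tau\ge d+\ell$. By (\ref{eq:col}), if $\Delta\in\mathbb{U}$ has column norms at most $C\epsilon_j$, then $\norm{\sym(\Delta)}\le C\sqrt{\tau/n}$. Lemma \ref{lem:run} thus gives $\norm{\Theta'}\le C$. By that lemma and Lemma \ref{lem:linear}(i), the columns of (\ref{eq:final}) have norms at most $C\epsilon_j$. Hence $\norm{\sym(\widetilde\Omega)-\bO}\le Cr_n$.

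Otherwise case 1 of Lemma \ref{lem:run} applies, and $\norm{\Theta'-\bO}+\norm{\Theta-\bO}\le C\eta$. Given $\Theta'$, use (\ref{eq:run}) for the second part of the sample with $Q_j=P_j(\bO-\Theta')\bS P_j/(C\eta)$. This bounds the first term of (\ref{eq:final}) by $C\eta^2$. The second term falls under the diagonal case of Lemma \ref{lem:linear}(ii). So
$$|\widetilde\Omega-\bO|_1\le C\big(\eta^2+\sqrt{d\ell/n}+d\ell^2/n\big)\le Cr_n .$$
In either situation, $\sym(\widetilde\Omega)$ has spectrum in $[\delta/2,2/\delta]$ and equals $\widehat\Omega$. The bound for $\widehat L$ follows from (\ref{eq:lip}).

(b) Repeat the last argument with case 2 and Lemma \ref{lem:linear}(iii). It gives $|\widetilde\Omega-\bO|_2\le C(K\epsilon^2+\epsilon)\le C\epsilon$. Thus $\norm{\widehat\Omega-\bO}\le C\epsilon$ and $\norm{\dot L_{\bO}(\widehat\Omega-\bO)}\le C\rho_n$. Since $\Lambda\epsilon\le1$, (\ref{eq:lin}) completes the proof. \hfill$\Box$

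\section*{Section B: Proof of Theorem \ref{thm:lower}}

Write $\dot L=\dot L_{\bO}$ and $\chi=\chi(\bO)$. The constant in A3$^*$ is chosen last. For $\Omega\in\mathcal{B}$, (\ref{eq:stable}) and Lemma \ref{lem:gauss} give
$$\chi(\Omega)\le2\E\norm{\dot L_\Omega(Z)}^2\le8\E\norm{\dot L(Z)}^2\le C(\chi+\ell).$$
The upper bound now follows from Theorem \ref{thm:upper}(b), with $\delta/2$ in place of $\delta$. For the lower bound we distinguish two cases.

\medskip\noindent
{\it Case $\chi<\ell$.} Consider $\bO$ and the $p$ matrices $\bO+xe_ie_i^T$, where $x=c\sqrt{\ell/n}$. They are $x$-separated in operator norm. Since $\norm{\Omega-\Omega'}\le C\norm{L(\Omega)-L(\Omega')}$, their factors are $cx$-separated. Each Kullback--Leibler divergence from $P_{\bO}$ is at most $Cnx^2\le\ell/16$. Fano's inequality \cite[Theorem 2.5]{Tsy} gives the claim.

\medskip\noindent
{\it Case $\chi\ge\ell$.} We use the van Trees argument \cite{GL}. On $\mathbb{V}$, put
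$$\mathcal{N}(\Delta)=C_1^{-1}\max\big(\norm{\Delta}/\epsilon,\ \norm{\dot L(\Delta)}/\rho_n\big),\qquad\psi=\min\{1,(2-\mathcal{N})_+\}.$$
By Lemma \ref{lem:gauss}, we can choose $C_1$ so that $P\{\mathcal{N}(Z/\sqrt n)\le1\}\ge1/2$. The function $\psi$ is $C\sqrt n$-Lipschitz for the Frobenius norm. Let $\varphi$ be the density of $Z/\sqrt n$, and draw $\Delta$ from the density $\pi=\psi^2\varphi/\int\psi^2\varphi$. The denominator is at least $1/2$. The support $\mathcal{K}=\{\mathcal{N}\le2\}$ satisfies $\bO+\mathcal{K}\subseteq\mathcal{B}$ if $C_0\ge2C_1$.

Let $f$ be the likelihood at $\bO+\Delta$, and let $\widehat\Delta$ be any estimator with values in $\mathcal{K}$. For $M\in\mathbb{V}$ with $\norm{M}_F=1$, integration by parts gives
$$\E\big\{\langle\widehat\Delta-\Delta,M\rangle\,\partial_M\log(\pi f)\big\}=1 .$$
Here $\partial_M\log(\pi f)=2\partial_M\psi/\psi-n\langle\Delta,M\rangle+\partial_M\log f$. Each term has second moment at most $Cn$. For the first two, this follows from the Lipschitz bound and $\pi\le2\psi^2\varphi$. For the third, the Fisher information is $\frac n2\operatorname{tr}\{((\bO+\Delta)^{-1}M)^2\}\le Cn$. By Cauchy--Schwarz, the second moment operator of $\widehat\Delta-\Delta$ on $\mathbb{V}$ is at least $cI/n$.

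By the definition of $\chi$, for some unit vector $v$ the quadratic form $M\mapsto\norm{\dot L(M)v}^2+\norm{\dot L(M)^Tv}^2$ has trace $\chi$. Therefore
$$\E\norm{\dot L(\widehat\Delta-\Delta)}^2\ge c\chi/n\ge c\rho_n^2 .$$
Since $\norm{\dot L(\widehat\Delta-\Delta)}\le4C_1\rho_n$ always, this norm is at least $c\rho_n$ with probability at least $c$.

Given any estimator $\widetilde L$, let $\widehat\Delta$ be a measurable minimizer of $\norm{\widetilde L-\bar L-\dot L(\cdot)}$ over $\mathcal{K}$. By (\ref{eq:lin}),
$$\norm{\dot L(\widehat\Delta-\Delta)}\le2\norm{\widetilde L-\bar L-\dot L(\Delta)}\le2\norm{\widetilde L-L(\bO+\Delta)}+C\Lambda\epsilon\rho_n .$$
The last term is absorbed by A3$^*$. The supremum over $\mathcal{B}$ dominates the prior average, which proves the claim. \hfill$\Box$

\section*{Section C: Proofs of Theorem \ref{thm:chi} and Corollary \ref{cor}}

(a) Put $A=\bar L^{-1}$ and $X=\Phi(AZA^T)$. By A1, $\chi(\bO)$ is comparable to $\norm{\E X^TX}+\norm{\E XX^T}$. We have $X+X^T=AZA^T$, and $\E Z^2$ is diagonal with entries $(d_j+1)/2$. Hence $\chi(\bO)$ is comparable to $d+\sup_{\norm{v}=1}\E\norm{Xv}^2$. This proves the lower bound.

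For the upper bound we localize the Rademacher--Menshov argument \cite{KS} to the elimination forest. Fix a unit vector $v$, and put $u_j=A^Te_j$ and $w(j)=\sum_{i\le j}v_iu_i$. Then
\begin{equation}\label{eq:Xv}
(Xv)_j=u_j^TZw(j)-\tfrac12v_j\,u_j^TZu_j .
\end{equation}
Since $\E(x^TZy)^2\le\sum_a\sum_{b\in N_a}x_b^2y_a^2$, it follows that
\begin{equation}\label{eq:Q}
\E\norm{Xv}^2\le C+2\sum_{a,j}\nu_{aj}w_a(j)^2,\qquad\nu_{aj}=\sum_{b\in N_a}A_{jb}^2 .
\end{equation}
The weights satisfy $\nu_{aj}\le C$ and $\sum_j\nu_{aj}\le Cd$.

If $\nu_{aj}\ne0$, then $j\succeq b$ for some $b$ comparable with $a$, so $j$ is comparable with $a$. Also $w_a(j)=0$ for $j<a$. Thus only $j\succeq a$ contributes to (\ref{eq:Q}), and each level contains at most one such $j$. Let $v_I$ be the restriction of $v$ to the vertices with level in $I$. The ancestors of $a$ form a chain, so $w_a(j)=(A^Tv_{(-\infty,t(j)]})_a$ for $j\succeq a$.

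Let $J\ge0$ be the least integer with $H:=2^Jd\ge h$. For an integer $t$, let $t'$ and $t''$ be the largest multiples of $d$ and of $H$ not exceeding $t$. Split $(-\infty,t]$ into $(t',t]$, $(t'',t']$ and $(-\infty,t'']$. We bound the three contributions to (\ref{eq:Q}).

Each level belongs to at most $d$ intervals $(t',t]$. Since $\nu_{aj}\le C$, the first contribution is at most $C\sum_t\norm{A^Tv_{(t',t]}}^2\le Cd$.

For $0\le s<J$, let $\mathcal{I}_s$ be the partition of the integers into the intervals $(k2^sd,(k+1)2^sd]$. The interval $(t'',t']$ is a disjoint union of at most $J$ members of these partitions. By Cauchy--Schwarz and $\sum_j\nu_{aj}\le Cd$, the second contribution is at most
$$CdJ\sum_{s<J}\sum_{I\in\mathcal{I}_s}\norm{A^Tv_I}^2\le CdJ^2 .$$

Finally, group the vertices into blocks with levels in $(kH,(k+1)H]$, and let $A_l$ be the $l$th block subdiagonal of $A$. Both $\bO$ and $\bar L$ are block tridiagonal, and
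$$A=\bar L^T\bO^{-1}=\delta\bar L^T\sum_{k\ge0}(I-\delta\bO)^k .$$
Only terms with $k\ge l-1$ contribute to $A_l$, and extracting a block diagonal does not increase the norm. So $\norm{A_l}\le C(1-\delta^2)^l$. For every $t$ we have $|(A^Tv_{(-\infty,t'']})_a|\le\sum_l|(A_l^Tv)_a|$. The third contribution is therefore at most $Cd(\sum_l\norm{A_l})^2\le Cd$. Since $1+J\le C\log(e+h/d)$, part (a) follows.

\medskip
(b) Put $\lambda=\log(e+h/d)$. A star on $d$ vertices with its center last, together with isolated vertices, has span one and $\chi\ge cd$. This settles the cases where $d$ or $\lambda$ is bounded, or where the claimed exponent is not positive. Otherwise, for a small universal $c_0$, put
$$r=\lfloor d^{c_0}\rfloor\ge2,\qquad R=\lfloor c_0\lambda\rfloor\ge2,\qquad k=\lceil\log R/\log r\rceil\le R .$$
Triangular truncation can increase the norm of a dense matrix by a logarithmic factor \cite{KP}. We first obtain a large triangular part from a short product of sparse matrices. The model is a triadic analogue of the Hilbert transform, in the spirit of \cite{Pet}.

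\medskip\noindent
{\it A factorization.} Order $\mathcal{X}=\{0,1,2\}^R$ lexicographically. Let $J_N$ be the $N\times N$ matrix with all entries $1/N$. For $0\le s\le R$, let $\mathcal{E}_s=I_{3^s}\otimes J_{3^{R-s}}$. For an integer interval $I=(s,s']$, let $\Pi_I=\mathcal{E}_{s'}-\mathcal{E}_s$. These are orthogonal projections, and $\Pi_I\Pi_{I'}=\Pi_{I\cap I'}$.

Choose nested interval partitions $\mathcal{P}_0,\dots,\mathcal{P}_k$ of $(0,R]$, going from the trivial partition to singletons, in which each interval has at most $r$ children. Let $F_i$ be the block matrix indexed by $\mathcal{P}_i\times\mathcal{P}_{i-1}$ whose $(I',I)$ block is $\Pi_{I'}$ if $I'\subseteq I$, and zero otherwise. Then $\norm{F_i}\le1$, and $F_k\cdots F_1$ is the column of blocks $\Pi_{\{s\}}$, $1\le s\le R$. Put
$$B_0=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad M=\bigoplus_{s=1}^RI_{3^{s-1}}\otimes B_0\otimes I_{3^{R-s}} .$$
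Since $B_0J_3=J_3B_0=0$,
\begin{equation}\label{eq:fact}
F_1^T\cdots F_k^TMF_k\cdots F_1=\sum_{s=1}^RI_{3^{s-1}}\otimes B_0\otimes J_{3^{R-s}} .
\end{equation}
In each summand, the entries on and below the diagonal add up to $3^{R-1}$.

\medskip\noindent
{\it Sparse factors.} Bounded degree expanders exist in all large sizes \cite{Fri}. Hence, for every $N$, some doubly stochastic matrix with at most $C$ non-zero entries per row and column is within $1/2$ of $J_N$ in operator norm. A suitable power of it is within $r^{-1/2}$ of $J_N$, and has at most $r^C$ non-zero entries per row and column. Multiplying by a uniformly random permutation matrix preserves both properties and makes the mean exactly $J_N$.

In the $2k$ outer factors on the left of (\ref{eq:fact}), replace each occurrence of a matrix $J_N$ by an independent random matrix of this kind. Each block changes by at most $2r^{-1/2}$. Each block row of $F_i$ has one non-zero block, and each block column has at most $r$, so each factor changes by at most $2$ in norm. The mean of the product is unchanged. We can therefore fix a realization $B=G_1\cdots G_{2k+1}$ in which every $G_i$ has norm at most $3$ and at most $r^C$ non-zero entries per row and column, and
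\begin{equation}\label{eq:big}
3^{-R}\sum_{x\in\mathcal{X}}\sum_{y\le x}B_{xy}\ge R/3 .
\end{equation}

\medskip\noindent
{\it The graph.} Take consecutive layers of vertices $V_0,\dots,V_{2k+1}$, such that $V_{i-1}$ indexes the rows of $G_i$ and $V_i$ its columns. Write $V_0=\{a_x\}$ and $V_{2k+1}=\{b_x\}$, both in the order of $\mathcal{X}$. Let $\mathcal{M}$ have the block $G_i$ in position $(V_{i-1},V_i)$ and zeros elsewhere. Put $\bar L^T=I-\beta\mathcal{M}$, with $\beta=(1-\sqrt\delta)/3$. Then $\bO=\bar L\bar L^T$ satisfies A1. For small $c_0$ it has at most $d/2$ non-zero entries per row. Take its off-diagonal support as the edge set.

For each $x$, insert $m=\lfloor d/2\rfloor$ new vertices immediately after $b_x$, and join them to $a_x$. The number of vertices is now at most $(4R^2+d)3^R\le12^Rd\le h$, for small $c_0$ and large $\lambda$. Add isolated vertices to reach $p$, and extend $\bar L$ by the identity on all added vertices. The resulting graph belongs to $\mathcal{G}(p,d,h)$.

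Let $v=3^{-R/2}\sum_ye_{b_y}$. The $(V_0,V_{2k+1})$ block of $A^T$ is $\beta^{2k+1}B$. For a new vertex $j$ joined to $a_x$, formula (\ref{eq:Xv}) reads
$$(Xv)_j=Z_{ja_x}\,3^{-R/2}\beta^{2k+1}\sum_{y\le x}B_{xy}.$$
By Cauchy--Schwarz, (\ref{eq:big}) and $k\le1+\log R/\log r$,
$$\E\norm{Xv}^2\ge\frac m2\,\beta^{4k+2}(R/3)^2\ge cd\,R^{2-C/\log d}.$$
Since $R\ge c\lambda$, part (b) follows. \hfill$\Box$

\medskip\noindent
{\it Proof of the corollary.} The function $d\log^2(e+h/d)$ increases in both arguments, so the upper bound follows from Theorems \ref{thm:upper}(b) and \ref{thm:chi}(a). For the lower bound, use Theorem \ref{thm:chi}(b) with $\sqrt\delta$ in place of $\delta$. Every element of the neighborhood in Theorem \ref{thm:lower} then satisfies A1, and $d\ge\lambda^\alpha$ gives $\lambda^{C/\log d}\le e^{C/\alpha}$. For $h=p$, note that $\log p\le Cd\log^2(ep/d)$. \hfill$\Box$

\section*{Section D: Proof of Proposition \ref{prop:cca}}

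Order the vertices as $x_1,y_1,z_1,\dots,x_T,y_T,z_T$. The edges are $x_1z_1$, the pairs $x_ty_t$ and $y_tz_t$ for $t\le T$, and the pairs $x_tx_{t+1}$, $y_tx_{t+1}$ and $z_tz_{t+1}$ for $t<T$. The degrees are at most $4$. The fill-in edges are $z_tx_{t+1}$ and $x_{t+1}z_{t+1}$, the elimination forest is a path, and $h=3$.

Let $L_0$ be unit lower triangular, with non-zero off-diagonal entries
$$(L_0)_{y_tx_t}=1,\qquad(L_0)_{x_{t+1}x_t}=(L_0)_{x_{t+1}y_t}=2,\qquad(L_0)_{z_{t+1}z_t}=3/4 .$$
Each column is supported on a clique, so $L_0L_0^T\in\PG$. The solution of $L_0u=f$ satisfies
$$u_{x_{t+1}}=f_{x_{t+1}}-2f_{y_t},\qquad u_{y_t}=f_{y_t}-u_{x_t},\qquad u_{z_{t+1}}=f_{z_{t+1}}-\tfrac34u_{z_t}.$$
Thus $L_0$ and its inverse have bounded norms. Let $\bO\in\PG$ be any matrix within a sufficiently small universal distance of $L_0L_0^T$. In particular, all its edge entries may be taken non-zero. By (\ref{eq:lip}), $\bar L$ is close to $L_0$.

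Write $\check L=\widehat L^{CCA}$. CCA regresses each variable $j$ on its later neighbors in the filled graph. It sets $\check L_{jj}$ equal to the inverse root mean squared residual. At an original edge, $\check L_{ij}$ is $-\check L_{jj}$ times the regression coefficient. At a fill-in edge, $\check L_{ij}=-\sum_{k<j}\check L_{ik}\check L_{jk}/\check L_{jj}$. Put $\xi_t=\check L_{z_tx_t}$. Two successive fill-in updates give
$$\xi_{t+1}=\frac{\check L_{z_{t+1}z_t}}{\check L_{x_{t+1}x_{t+1}}\check L_{z_tz_t}}\left(\check L_{x_{t+1}x_t}\,\xi_t+\check L_{x_{t+1}y_t}\check L_{z_ty_t}\right).$$
Every regression involves at most four variables, and the sample covariance matrix $S$ has entrywise error $O(\sqrt{\ell/n})$ with probability tending to one. So for $n\ge C\ell$, with probability tending to one, every coefficient of $\xi_t$ above is at least $1.4$, while $\check L_{x_1x_1}\ge1/2$ and $S_{z_1z_1}\le C$.

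Condition on the data for all variables other than $x_1$. In the regression of $x_1$, condition also on the residual sum of squares and on the coefficients of $y_1$ and $x_2$. This determines the event just described, and all coefficients of the recursion. By the Gaussian linear model, $\xi_1$ is conditionally Gaussian with variance $\check L_{x_1x_1}^2/(n\bO_{x_1x_1}S_{z_1z_1})$. On the event, $\xi_T$ is therefore conditionally Gaussian with standard deviation at least $c(1.4)^T/\sqrt n$. The conditional probability that $|\xi_T-\bar L_{z_Tx_T}|<(1.1)^{3T}/\sqrt n$ is at most $C(1.331/1.4)^T$, which tends to zero. \hfill$\Box$

\end{document}
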